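# The price of continuity in piecewise linear bounding of random univariate functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise linear bounds of a nonlinear function may need fewer line-segments when they are allowed to jump. The ratio between the optimal continuous and non necessarily continuous piece counts lies between 1 and 2, and it is close to 1 on the usual smooth benchmarks. We determine how it behaves on random functions. For a random walk with independent, identically distributed, nonconstant increments, with bounds imposed at the sample points and breakpoints placed freely, the ratio converges almost surely as the number of points grows. We prove that the limit is at least $4/e\approx1.4715$ for every increment distribution and every absolute tolerance, and that this constant is best possible. We also give an exact formula for the asymptotic number of continuous pieces. For Brownian motion on $[0,1]$, with bounds imposed on the whole interval, an optimal continuous $\delta$-underestimator has asymptotically $4\pi^2e^{-2-2\gamma}\delta^{-2}$ pieces as $\delta\to0$, where $\gamma$ is Euler's constant. Together with the known discontinuous constant, this gives a limiting ratio of about $1.4899$. The same ratio holds under relative tolerance when the function does not vanish.

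**Keywords:** Piecewise linear bounding, Free-knot approximation, Average-case analysis, Random walks

**MSC:** 41A15, 60G50, 60J65, 90C11

## 1 Introduction

A nonlinear cost or conversion function can be handled by a mixed integer linear programming solver once it has been replaced with piecewise linear (pwl) bounds. In the usual formulations each line-segment requires a binary variable. It is therefore of interest to meet a given tolerance with as few line-segments as possible.

Ngueveu (2018) proposed to use non necessarily continuous (nnc) pwl functions for this purpose. If $n_c$ and $n_{nnc}$ denote the optimal numbers of pieces with and without the continuity requirement, that paper observes that

$$\left\lceil \frac{n_c+1}{2}\right\rceil\le n_{nnc}\le n_c. \tag{1}$$

We call $n_c/n_{nnc}$ the *price of continuity*. On the smooth functions tested there, the two counts differ by at most one whenever both are known. Inequality (1) leaves room for much larger savings, but does not say whether they require specially designed functions.

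This paper asks what continuity costs for a random function. We consider two models: a function tabulated at equidistant points with independent, identically distributed (i.i.d.) increments, and Brownian motion. In the first model, one might expect a suitable increment distribution and tolerance to bring the price close to 1. We show that this is impossible. Unless the increments are constant, allowing jumps asymptotically removes at least a fraction $1-e/4\approx32\%$ of the pieces. No moment, symmetry or density assumption is needed.

## 2 State of the art

Optimal pwl functions can be computed in both settings. For finite data, O'Rourke (1981) gave an algorithm for disconnected segments. Imai and Iri (1986) and Hakimi and Schmeichel (1991) treated connected ones by window constructions, related to the minimum-link path methods of Suri (1986) and Ghosh (1991). For functions on an interval, Rebennack and Kallrath (2015) addressed the continuous problem. Ngueveu (2018) proved that successive segments of maximal length solve the nnc problem, and Codsi et al. (2025) extended this approach to general corridors. Luo et al. (2015) compared connected and disconnected segments by storage size and showed how to mix them. These works provide algorithms rather than the typical value of the ratio.

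For random functions, Creutzig et al. (2007) expressed the optimal nnc error for Brownian motion through the mean lifetime of a single segment. Ferragina et al. (2020) studied segment lengths for random walks in connection with learned indexes. Chen (2026a) evaluated the Brownian lifetime by integrating over slopes: its mean is $40\zeta(3)/\pi^2-4/3$ for uniform error 1. Chen and Zhang (2026) transferred this constant to random walks in the limit of large tolerance.

The corresponding results for continuous output concern particular heuristics. For unit Gaussian increments and large uniform error $E$, the repaired Swing filter of Chen (2026b) covers about $0.32E^2$ points per segment. Chen and Zhang (2026) report a coefficient of about $1.09$ for chord-based fitters. To our knowledge, the optimal continuous constant has not been determined, and no lower bound above 1 was known for the price of continuity that holds for all increment distributions and tolerances.

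Our proofs use three classical ideas besides the window construction. The first is the decomposition of a walk along its convex minorant, together with cyclic shifts (Spitzer, 1956; Abramson and Pitman, 2011). The second is the description by Balabdaoui and Pitman (2011) of the gap between Brownian motion and its concave majorant. The third is the differentiation of a resolvent so that only boundary terms remain, familiar for example from Tracy and Widom (1994).

Against this background, the contributions are:

1. an exact formula for the asymptotic number of optimal continuous pieces of a tabulated random walk, at any fixed tolerance;
2. for smooth compactly supported increment densities, a representation of the continuous and nnc counts through the first and second moments of a single random variable;
3. the sharp lower bound $4/e$ on the price of continuity for all nonconstant i.i.d. increments, which is the main result;
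4. the optimal continuous constant for Brownian motion, under absolute and relative tolerance. In the normalization above, it gives $e^{2+2\gamma}E^2/\pi^2\approx2.375E^2$ points per segment.

## 3 Counting the pieces of continuous pwl bounds

Let $\mathbb D$ be a compact interval or a finite set of at least two real numbers, with extreme points $X_-$ and $X_+$. Let $L\le U$ be real functions on $\mathbb D$. When $\mathbb D$ is an interval, we assume that they are continuous and that $L<U$.

A pwl function on $[X_-,X_+]$ is *feasible* if each of its line-segments lies between $L$ and $U$ at the points of $\mathbb D$ that it covers. Breakpoints need not belong to $\mathbb D$. We write $n_{nnc}$ for the least number of pieces of a feasible pwl function, and $n_c$ for the least number when continuity is required.

The choice $L=f-\delta$, $U=f$ defines the $\delta$-underestimators of $f$, and we refer to it as *tolerance $\delta$*. By a vertical shift, $\delta$-overestimators and approximators with uniform error $\delta/2$ have the same counts.

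**Definition 3.1** *(obstruction).* Let $x<y<z$ be points of $\mathbb D$, with $y=\theta x+(1-\theta)z$. The triple is a *convex obstruction* if
$$U(y)<\theta L(x)+(1-\theta)L(z),$$
and a *concave obstruction* if
$$L(y)>\theta U(x)+(1-\theta)U(z).$$
Its *span* is $]x,z[$. We denote by $m^+$ (resp. $m^-$) the largest number of convex (resp. concave) obstructions with pairwise disjoint spans.

Algorithm 1 is a version of the classical window construction that records one obstruction per breakpoint. For $\mathbb D=\{x_0<\dots<x_N\}$, a subscript $i$ denotes the value at $x_i$.

---

**Algorithm 1** Continuous pwl bounding on a finite set

1. Set $(r,s):=(0,0)$.
2. Find the largest $m\in\{\max(r,s),\dots,N\}$ for which some line $\ell$ satisfies
$$\ell_i\ge L_i\quad(r\le i\le m),\qquad \ell_i\le U_i\quad(s\le i\le m). \tag{2}$$
3. If $m=N$, select such a line and stop. Otherwise set $k:=m+1$.
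4. If all lines satisfying (2) have $\ell_k<L_k$, select one maximizing $\ell_k$. Take tight constraints $\ell_i=L_i$ and $\ell_j=U_j$ of (2) with $i<j$. Set $(r,s):=(k,j)$.
5. Otherwise select one minimizing $\ell_k$. Take tight constraints $\ell_i=U_i$ and $\ell_j=L_j$ of (2) with $i<j$. Set $(r,s):=(j,k)$.
6. Record $(x_i,x_j,x_k)$ and return to step 2.

---

**Proposition 3.2** *We have $n_c=1+m^++m^-$.*

**Proof** A feasible continuous function cannot be concave on the span of a convex obstruction. That span therefore contains a breakpoint where the slope increases. Likewise, the span of a concave obstruction contains a breakpoint where the slope decreases. Hence $n_c\ge1+m^++m^-$.

For the reverse inequality, first let $\mathbb D$ be finite.

*The algorithm is well defined.* For $m=\max(r,s)$, a sufficiently steep line through $(x_m,L_m)$ satisfies (2). If the largest $m$ is less than $N$, the possible values of $\ell_k$ form an interval disjoint from $[L_k,U_k]$. Thus step 4 or step 5 solves a feasible bounded linear program.

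Suppose that the tight pair in step 4 does not exist. Then some $y\le x_m$ lies weakly to the right of all tight upper constraints and weakly to the left of all tight lower constraints. Adding a small positive multiple of $x-y$ to $\ell$ preserves (2) and increases $\ell_k$, a contradiction. Step 5 is symmetric.

The recorded triple is a convex obstruction in step 4 and a concave one in step 5. In both cases $j\ge\max(r,s)$ for the values of $r,s$ used in (2).

*The lines can be joined.* Let $\ell$ be selected in step 4, and let $\ell'$ be the next line selected. Then $\ell'_j\le U_j=\ell_j$ and $\ell'_k\ge L_k>\ell_k$. We switch from $\ell$ to $\ell'$ at their intersection, which lies in the window $[x_j,x_k[$. On this window the function is $\max(\ell,\ell')$. It is feasible there because $\ell$ satisfies both bounds and $\ell'$ satisfies the upper bound. Step 5 is symmetric.

Successive windows are disjoint, and outside them the current line satisfies both bounds. We obtain a feasible continuous function with one breakpoint per recorded triple.

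*Triples of the same type have disjoint spans.* Consecutive triples of indices $(i,j,k)$ and $(i',j',k')$ satisfy $i'\ge j$ and $j'\ge k$. If they have the same type, they also satisfy $i'\ge k$. Any later triple starts at an index at least $j'\ge k$. So at most $m^++m^-$ triples are recorded, which settles the finite case.

Now let $\mathbb D$ be an interval. Sufficiently short subintervals admit a feasible constant, so $n=1+m^++m^-$ is finite. Take nested finite grids containing $X_\pm$, with dense union. Each grid admits a feasible continuous function with $n$ pieces, some possibly of length zero.

Along a subsequence all breakpoints converge. On a piece of positive limiting length, the lines are bounded at two fixed grid points. Along a further subsequence they converge to a line that is feasible on the limiting interval. Two such pieces that were adjacent still meet continuously. Each jump of the limit can therefore be charged to a distinct piece that has vanished.

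It remains to remove each jump with one additional piece. Consider a jump at $y$ from $\ell(y)$ to $\ell'(y)$, and let $c$ be the midpoint of these values. Then $L<c<U$ near $y$. Insert a steep line through $(y,c)$, sloping in the direction of the jump, between its intersections with $\ell$ and $\ell'$. The new piece lies between $\ell$ and $c$ on the left of $y$, and between $c$ and $\ell'$ on the right. It is feasible if it is steep enough. ∎

## 4 From piece counts to random walks in a strip

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables that are not almost surely (a.s.) constant. Put $S_0=0$ and $S_n=X_1+\dots+X_n$. We bound $f(i)=S_i$ on $\mathbb D=\{0,\dots,N\}$ with a fixed tolerance $\delta\ge0$.

Let $\tau^+$ (resp. $\tau^-$) be the first $n$ such that $\{0,\dots,n\}$ contains a convex (resp. concave) obstruction. By Proposition 3.2, $\tau=\min(\tau^+,\tau^-)$ is the first $n$ such that no single line is feasible on $\{0,\dots,n\}$. Note that $\tau\ge2$. We also set
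$$R_n=\max_{0\le k\le n}\Big(S_k-\frac knS_n\Big)-\min_{0\le k\le n}\Big(S_k-\frac knS_n\Big).$$

**Proposition 4.1** *The times $\tau^+$ and $\tau^-$ have the same law, with a geometrically bounded tail. Almost surely, as $N\to\infty$,*
$$\frac{n_c}{N}\to\frac{2}{\mathbb E\tau^+},\qquad \frac{n_{nnc}}{N}\to\frac1{\mathbb E\tau},\qquad \frac{n_c}{n_{nnc}}\to\rho(X,\delta):=\frac{2\,\mathbb E\tau}{\mathbb E\tau^+}. \tag{3}$$

**Proof** The transformation $(S_k)_{k\le n}\mapsto(S_n-S_{n-k})_{k\le n}$ preserves the law and exchanges the two types of obstruction. This gives equality in law. Independence of the increments gives
$$\mathbb P(\tau^+>n+m)\le\mathbb P(\tau^+>n)\,\mathbb P(\tau^+>m). \tag{4}$$
Choose $c<c'$ with $\mathbb P(X\le c)>0$ and $\mathbb P(X\ge c')>0$. If $r(c'-c)>2\delta$, then $r$ increments at most $c$ followed by $r$ increments at least $c'$ create a convex obstruction. Hence $\mathbb P(\tau^+>2r)<1$, and (4) gives the tail bound.

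A largest family of disjoint spans is obtained by repeatedly choosing the span that ends first. By the strong Markov property, $m^\pm$ is the number of renewals up to time $N$ of a renewal process with interarrival time $\tau^\pm$.

Similarly, an optimal nnc function covers $\{0,\dots,\tau-1\}$ with its first segment and starts again at $\tau$. So $n_{nnc}-1$ is a renewal count with interarrival time $\tau$. The strong law and Proposition 3.2 give (3). ∎

In the remainder of this section we assume:

**(S)** $\delta>0$, and $X$ has a smooth compactly supported density $\varphi$.

This assumption is removed in Section 5.

### 4.1 Integration over slopes

For a slope $a\in\mathbb R$, consider the walk with increments $X_i-a$, killed on leaving $[0,\delta]$. Its transition kernel is
$$K_a(x,y)=\varphi(y-x+a),\qquad x,y\in[0,\delta].$$
The walk leaves the strip within a fixed number of steps with probability bounded below, uniformly in its starting point. Some power of the operator $K_a$ on $C[0,\delta]$ therefore has norm less than 1. We may define
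$$G_a(\cdot,y)=\sum_{m\ge1}mK_a^m(\cdot,y)=(I-K_a)^{-2}K_a(\cdot,y).$$
The symmetry $K_a(x,y)=K_a(\delta-y,\delta-x)$ passes to $G_a$. Set
$$\lambda(a)=G_a(0,0)=G_a(\delta,\delta),\qquad \alpha(a)=G_a(0,\delta),\qquad \beta(a)=G_a(\delta,0).$$

Let $T_a(x)$ be the mean exit time from $x$, and let $w_a(x)$ be the probability of exiting above $\delta$. Set
$$A(a)=T_a(0),\qquad B(a)=T_a(\delta),\qquad p(a)=w_a(0),\qquad q(a)=1-w_a(\delta).$$
All these functions are nonnegative, and $A,B\ge1$.

**Proposition 4.2** *Under* (S),
$$\log\mathbb E\tau^+=\int_{\mathbb R}\lambda(a)\,da=\sum_{n\ge1}\frac{\mathbb P(R_n\le\delta)}{n}, \tag{5}$$
$$\mathbb E\tau=1+\int_{\mathbb R}\alpha(a)B(a)^2\,da. \tag{6}$$

**Proof** Fix $m\ge1$ and $y\in\{0,\delta\}$. Put $\hat a=(S_m-y)/m$ and $Y_k=S_k-k\hat a$. The affine map $(Y_1,\dots,Y_{m-1},\hat a)\mapsto(X_1,\dots,X_m)$ has Jacobian $m$. Therefore
$$\mathbb P\big(\hat a\in da,\ Y_k\in[0,\delta]\text{ for }0\le k\le m\big)=mK_a^m(0,y)\,da. \tag{7}$$

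The event $\{\tau^->n\}$ says that the walk is at most $\delta$ above its greatest convex minorant on $\{0,\dots,n\}$. Almost surely no three points of the graph are collinear. Split the event according to the lengths $m_1,\dots,m_r$ of the faces of the minorant. For given lengths, it says that each block lies between its chord and its chord plus $\delta$, and that the chord slopes increase. By independence and (7), its probability is
$$\int_{a_1<\dots<a_r}\prod_{i=1}^r m_iK_{a_i}^{m_i}(0,0)\,da_i.$$
Summing over all lengths and all $r\ge0$ gives
$$\mathbb E\tau^-=\sum_{r\ge0}\frac1{r!}\Big(\int\lambda\Big)^r.$$
This is the first equality in (5).

Almost surely, exactly one of the $n$ cyclic shifts of $X_1,\dots,X_n$ puts the walk above its chord. These shifts preserve both the law and $R_n$. Hence $\int nK_a^n(0,0)\,da=\mathbb P(R_n\le\delta)/n$, which gives the second equality.

For $n\ge1$, we have $\tau>n$ if and only if some slope $a$ satisfies $|S_j-S_i-(j-i)a|\le\delta$ for all $0\le i<j\le n$. If such slopes exist, the smallest is
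$$\max_{i<j}\frac{S_j-S_i-\delta}{j-i},$$
and the maximizing pair is a.s. unique. So $\{\tau>n\}$ is the a.s. disjoint union, over $i<j$, of the events
$$Y_k:=S_k-S_i-(k-i)\hat a\in[0,\delta]\quad(0\le k\le n),\qquad\text{where }\hat a=\frac{S_j-S_i-\delta}{j-i}.$$
The block from $i$ to $j$ is described by (7) with $y=\delta$. Given that block, $(Y_{j+k})_k$ and $(\delta-Y_{i-k})_k$ are independent walks started at $\delta$, with increments distributed as $X-\hat a$. Summation over $i\ge0$, $j-i\ge1$ and $n-j\ge0$ yields $\int B\alpha B$. The term $n=0$ contributes 1. ∎

### 4.2 One probability measure for both counts

Formulas (5) and (6) involve different values of $G_a$. They are linked by a differential system in the slope.

**Proposition 4.3** *Under* (S), *the pairs $(A,B)$ and $(p,-q)$ both solve*
$$y_1'=-\lambda y_1+\alpha y_2,\qquad y_2'=-\beta y_1+\lambda y_2. \tag{8}$$
*Moreover, $pB+qA=1$ for every $a$.*

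**Proof** Let $F$ denote $T_a$ or $w_a$. It satisfies $F=b+K_aF$, where $b=1$ in the first case and $b(x)=\mathbb P(X>\delta-x+a)$ in the second. Thus $\partial_xb=cK_a(\cdot,\delta)$, with $c=0$ and $c=1$ respectively.

The map $a\mapsto K_a$ is continuously differentiable in operator norm, so $F=(I-K_a)^{-1}b$ is continuously differentiable in $a$. The equation $F=b+K_aF$ shows that it is also continuously differentiable in $x$.

Both $b$ and the kernel depend on $(a,x)$ only through $a-x$. Adding the two partial derivatives of the equation gives
$$(I-K_a)\,\partial_aF=-\partial_xF.$$
Since $\partial_xK_a=-\partial_yK_a$, integration by parts gives
$$(I-K_a)\,\partial_xF=K_a(\cdot,0)F(0)-K_a(\cdot,\delta)\big(F(\delta)-c\big).$$
Combining the two identities,
$$\partial_aF=-G_a(\cdot,0)F(0)+G_a(\cdot,\delta)\big(F(\delta)-c\big).$$
Evaluation at $0$ and $\delta$ shows that $(F(0),F(\delta)-c)$ solves (8).

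The matrix of (8) has trace zero, so the Wronskian $pB+qA$ is constant. For sufficiently negative $a$, the walk exits upwards in one step. Then $A=B=p=1$ and $q=0$, so the constant is 1. ∎

**Theorem 4.4** *Under* (S), *the measure $\mu(da)=\alpha(a)A(a)^{-2}\,da$ is a probability measure. The function $v=AB$ satisfies*
$$\mathbb E\tau^+=\exp\int v\,d\mu,\qquad \mathbb E\tau=1+\int v^2\,d\mu, \tag{9}$$
*and*
$$v(a)\,\mu\big([a,\infty[\big)\le1\qquad\text{for all }a. \tag{10}$$

**Proof** By Proposition 4.3,
$$\Big(\frac pA\Big)'=-\frac{\alpha\,(qA+pB)}{A^2}=-\frac{\alpha}{A^2}.$$
The function $p/A$ equals 1 for sufficiently negative $a$, and 0 for sufficiently positive $a$. Hence $\mu$ has mass 1 and $\mu([a,\infty[)=p(a)/A(a)$. The left side of (10) is then $pB=1-qA\le1$.

The first equation of (8) gives $\lambda=\alpha B/A-A'/A$. Since $A=1$ for large $|a|$, we obtain
$$\int\lambda\,da=\int\frac{\alpha B}{A}\,da=\int v\,d\mu.$$
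Also $\alpha B^2\,da=v^2\,d\mu$. Proposition 4.2 now gives (9). ∎

## 5 A sharp lower bound on the price of continuity

By (9), the price of continuity is $2(1+\int v^2d\mu)\exp(-\int v\,d\mu)$. This expression would be small if $v$ could be a large constant. Inequality (10) excludes that case, and it gives exactly the bound required.

**Theorem 5.1** *Let the increments be i.i.d. and nonconstant, and let $\delta\ge0$. With bounds imposed on $\{0,\dots,N\}$, almost surely*
$$\lim_{N\to\infty}\frac{n_c}{N}=2\exp\Big(-\sum_{n\ge1}\frac{\mathbb P(R_n\le\delta)}{n}\Big) \tag{11}$$
*and*
$$\frac4e\le\lim_{N\to\infty}\frac{n_c}{n_{nnc}}\le2. \tag{12}$$
*The lower bound is attained at $\delta=0$ by every atomless increment distribution. The upper bound cannot be decreased.*

**Proof** By Proposition 4.1, statements (11) and (12) follow from $\tau\le\tau^+$ and from
$$\log\mathbb E\tau^+=\sum_{n\ge1}\frac{\mathbb P(R_n\le\delta)}n,\qquad \mathbb E\tau^+\le\frac e2\,\mathbb E\tau. \tag{13}$$

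*Smooth increments.* Assume (S). The equality in (13) is (5). For the inequality, put
$$V=\tfrac12\mathbb E\tau\ge1,\qquad t(a)=\mu([a,\infty[),\qquad \psi(x)=x-\frac{x^2}{2V}.$$
The function $\psi$ increases on $[0,V]$ and has its global maximum at $V$. Since $v\le1/t$ by (10),
$$\psi(v)\le\psi\big(\min(V,1/t)\big). \tag{14}$$
The measure $\mu$ has no atoms, so $t$ is uniform on $[0,1]$ under $\mu$. Moreover,
$$\int_0^1\min(V,1/t)\,dt=1+\log V,\qquad \int_0^1\min(V,1/t)^2\,dt=2V-1.$$
By (9), $\int v^2d\mu$ also equals $2V-1$. The quadratic terms therefore cancel when (14) is integrated, leaving
$$\log\mathbb E\tau^+=\int v\,d\mu\le1+\log V.$$
This is the inequality in (13).

*General increments.* Let $Z_i$ be i.i.d., independent of the walk, with a smooth density supported in $[-1,1]$. For $\eta>0$, the increments and tolerance
$$X_i^\eta=X_i\mathbf 1_{\{|X_i|\le1/\eta\}}+\eta Z_i,\qquad \delta_\eta=\delta+\sqrt\eta$$
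satisfy (S).

For fixed $n$, each event in the chain
$$\{R_n\le\delta\}\subset\{\tau>n\}\subset\{\tau^+>n\}$$
has the form $\{\Phi(X_1,\dots,X_n)\le\delta\}$, where $\Phi$ is a maximum of finitely many linear forms. For each outcome, the perturbation changes $\Phi$ by $O(\eta)=o(\sqrt\eta)$. The perturbed indicator thus equals the original one for small $\eta$, including when $\Phi=\delta$. So all three probabilities converge as $\eta\to0$.

Choose $n_0$ with $\mathbb P(\tau^+>n_0)<1$. The corresponding perturbed probability stays bounded away from 1 for small $\eta$. By (4), the three sequences of probabilities have a common geometric bound. Dominated convergence proves (13).

*Sharpness.* If $\delta=0$ and $X$ is atomless, then $\tau=2$ a.s. and $\mathbb P(R_n=0)=0$ for $n\ge2$. Hence $\mathbb E\tau^+=e$ and $\rho=4/e$.

If $\delta=0$ and $X$ is Bernoulli with parameter $\theta\in\,]0,1[$, then
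$$\mathbb P(\tau>n)=\mathbb P(R_n=0)=\theta^n+(1-\theta)^n\qquad(n\ge1).$$
This gives
$$\mathbb E\tau^+=\frac1{\theta(1-\theta)},\qquad \mathbb E\tau=\frac{1-\theta+\theta^2}{\theta(1-\theta)}.$$
Thus $\rho=2(1-\theta+\theta^2)$, which tends to 2 as $\theta\to0$. ∎

Both constants remain best possible for any fixed positive tolerance. Indeed, $\rho(cX,\delta)=\rho(X,\delta/c)$ tends to $\rho(X,0)$ as $c\to\infty$, by dominated convergence.

## 6 Brownian functions with absolute or relative tolerance

We now impose the bounds on a whole interval. Let $W$ be a standard Brownian motion. At tolerance 1, let $\sigma^+$ (resp. $\sigma^-$) be the infimum of the times $t$ such that $[0,t]$ contains a convex (resp. concave) obstruction. Put $\sigma=\min(\sigma^+,\sigma^-)$.

Let $M$ be the largest gap between $W$ and its least concave majorant on $[0,1]$. Let $H$ be the maximum of a standard Brownian excursion. We use three known results.

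- **Chen (2026a, Theorem 1.2).** The first time at which no line approximates $W$ within uniform error 1 has mean $40\zeta(3)/\pi^2-4/3$. Our tolerance 1 corresponds to error $1/2$, so scaling gives
$$\mathbb E\sigma=\frac{10\zeta(3)}{\pi^2}-\frac13. \tag{15}$$

- **Balabdaoui and Pitman (2011; Proposition 7 of the arXiv version).** If $\mathcal E$ is an exponential variable of mean 1, independent of $M$, then for $x>0$,
$$\mathbb P(\sqrt{\mathcal E}\,M\le x)=\exp\Big(-\int_0^\infty\frac{e^{-y}}y\,\mathbb P(\sqrt y\,H>x)\,dy\Big). \tag{16}$$

- **The moment formula for $H$ (see Biane et al., 2001).** For all real $s$, with removable singularities filled in,
$$\mathbb EH^s=2^{1-s/2}(s-1)\,\Gamma(1+s/2)\,\zeta(s). \tag{17}$$

**Proposition 6.1** *We have $\mathbb E\sigma^+=\mathbb E\sigma^-=e^{2+2\gamma}/(2\pi^2)$.*

**Proof** The interval $[0,t]$ contains a convex obstruction exactly when the gap to the concave majorant on $[0,t]$ exceeds 1. By scaling and symmetry, $\sigma^+$ and $\sigma^-$ have the law of $M^{-2}$.

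The integral in (16) equals $\mathbb E\,E_1(x^2/H^2)$, where $E_1(z)=\int_z^\infty e^{-y}\,dy/y$. We have $|E_1(z)+\gamma+\log z|\le z$ for $z>0$, and $\mathbb EH^{-2}<\infty$ by (17). Hence
$$\mathbb E\big(1-e^{-x^2/M^2}\big)=x^2\exp\big(\gamma-2\,\mathbb E\log H+O(x^2)\big).$$
Divide by $x^2$ and let $x\to0$. Monotone convergence gives
$$\mathbb EM^{-2}=\exp(\gamma-2\,\mathbb E\log H).$$
Finally, differentiate (17) logarithmically at 0, using $\Gamma'(1)=-\gamma$ and $\zeta'(0)/\zeta(0)=\log2\pi$. This yields $2\,\mathbb E\log H=\log(2\pi^2)-2-\gamma$. ∎

**Theorem 6.2** *Let $f=c+W$ on $[0,1]$, with $c\in\mathbb R$. Almost surely, the following holds for every continuous positive function $\omega$ on $[0,1]$. For the bounds $L=f-\delta\omega$ and $U=f$, as $\delta\to0$,*
$$\delta^2n_c\to4\pi^2e^{-2-2\gamma}\int_0^1\frac{dx}{\omega(x)^2} \tag{18}$$
*and*
$$\frac{n_c}{n_{nnc}}\to\rho_W:=\Big(40\zeta(3)-\frac{4\pi^2}{3}\Big)e^{-2-2\gamma}\approx1.4899. \tag{19}$$

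**Proof** First take $\omega=1$ on an interval $J$ with rational endpoints. Let $s_0$ be its left endpoint. Let $s_{k+1}$ be the infimum of the $t$ such that $[s_k,t]$ contains a convex obstruction. By the strong Markov property, the differences $s_{k+1}-s_k$ are independent copies of $\delta^2\sigma^+$.

Obstructions are defined by strict inequalities and persist under small displacements. By induction, the $k$th member of any family with disjoint spans ends after $s_k$, and there are such families whose $k$th member ends arbitrarily close to $s_k$. Thus $m^+$ is the number of $k\ge1$ with $s_k<\max J$. The same argument applies to $m^-$. By the optimality of segments of maximal length (Ngueveu, 2018, Theorem 3.3), $n_{nnc}-1$ is the analogous renewal count with interarrival time $\delta^2\sigma$.

The times $\sigma^\pm$ and $\sigma$ have geometrically bounded tails, as in (4). The standard estimates for renewal counts give
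$$\mathbb Em^\pm=\frac{|J|}{\delta^2\,\mathbb E\sigma^+}+O(1),\qquad \mathbb En_{nnc}=\frac{|J|}{\delta^2\,\mathbb E\sigma}+O(1),$$
with variances $O(\delta^{-2})$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $\delta=\theta^k$, for each rational $\theta\in\,]0,1[$. The counts are monotone in $\delta$, so letting $\theta\to1$ gives
$$\delta^2m^\pm\to\frac{|J|}{\mathbb E\sigma^+},\qquad \delta^2n_{nnc}\to\frac{|J|}{\mathbb E\sigma} \tag{20}$$
almost surely, for all rational $J$ simultaneously.

Fix a path satisfying (20) and any admissible $\omega$. Partition $[0,1]$ into $r$ rational intervals. Each of $m^+$, $m^-$ and $n_{nnc}$ differs by at most $r$ from the sum of its values on the parts. On a part $J$, it lies between its values for the constant tolerances $\delta\max_J\omega$ and $\delta\min_J\omega$.

Let $\delta\to0$ and then refine the partition. We obtain (20) on $[0,1]$, with $\int_0^1\omega^{-2}$ in place of $|J|$. Propositions 3.2 and 6.1, together with (15), complete the proof. ∎

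Since $\omega$ may depend on the path, we can take $\omega=|f|$ on the event that $f$ does not vanish. This is underestimation with relative tolerance $\epsilon=\delta$, as in Definition 6.1 of Ngueveu (2018). Overestimation follows by applying the theorem to $-f$. The type of tolerance thus affects the number of pieces, but not the limiting price of continuity.

**Corollary 6.3** *If $0<\operatorname{Var}X<\infty$, then as $\delta\to\infty$,*
$$\mathbb E\tau^+\sim\frac{e^{2+2\gamma}}{2\pi^2}\,\frac{\delta^2}{\operatorname{Var}X},\qquad \rho(X,\delta)\to\rho_W.$$

**Proof** Subtracting the mean does not change the obstructions. The largest gap to the concave majorant and the least vertical width of a strip containing the graph are continuous functionals in the uniform norm. Each takes the same value on a finite walk and on its polygonal interpolant.

By Donsker's theorem, $\tau^+\operatorname{Var}X/\delta^2$ and $\tau\operatorname{Var}X/\delta^2$ converge in law to $\sigma^+$ and $\sigma$. For a sufficiently large constant $C$, we therefore have $\mathbb P(\tau^+>\lceil C\delta^2\rceil)\le1/2$ for all large $\delta$. Inequality (4) gives uniform integrability, so the means converge. ∎

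## 7 Numerical values and limitations

Table 1 evaluates the formulas in four cases. No simulation is involved.

| Increments | Tolerance | $\lim n_c/N$ | $\lim n_{nnc}/N$ | Price $\rho$ |
|---|---|---|---|---|
| atomless | $0$ | $2/e$ | $1/2$ | $4/e\approx1.4715$ |
| Bernoulli $(\theta)$ | $0$ | $2\theta(1-\theta)$ | $\frac{\theta(1-\theta)}{1-\theta+\theta^2}$ | $2(1-\theta+\theta^2)$ |
| uniform on $\{-1,1\}$ | $1$ | $3/8$ | $1/4$ | $3/2$ |
| variance 1 | $\delta\to\infty$ | $\approx1.6843/\delta^2$ | $\approx1.1304/\delta^2$ | $\to\rho_W\approx1.4899$ |

*Table 1: Optimal numbers of pieces per sample point.*

For the third row, a single line is feasible exactly when the signs are constant or alternating. Hence $\mathbb P(\tau>n)=2^{2-n}$ for $n\ge2$, and $\mathbb E\tau=4$. Also, $R_n\le1$ exactly when the signs are constant, or are alternating with $n$ even. Formula (13) then gives $\mathbb E\tau^+=16/3$.

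The results also bear on storage. In the usual representations, a continuous function requires two numbers per piece and an nnc function requires three (Luo et al., 2015). Under the hypotheses of Theorem 5.1, the asymptotic storage ratio is $2\rho/3\ge8/(3e)\approx0.981$. The continuous representation therefore saves less than 2% at best, and it can be almost one third larger. In the Brownian limit it saves about 0.7%.

The hypotheses of Theorem 5.1 matter. Some assumption on the increments is needed, since a convex function has no concave obstruction and has price 1. The bounds must also be imposed only at the sample points. If they are imposed along the whole polygonal interpolant, both counts equal $N$ a.s. for $\delta=0$ and atomless increments. Finally, our results count pieces and make no claim about the solution time of the resulting mixed integer programs.

## 8 Conclusion

For tabulated random walks with nonconstant i.i.d. increments, optimal continuous pwl bounds asymptotically need at least $4/e$ times as many pieces as optimal nnc bounds. The constant is sharp and independent of the distribution and of the absolute tolerance. For Brownian motion, both counts now have closed-form asymptotics, and their ratio is about $1.4899$. It remains open whether the bound $4/e$ can be attained at a positive tolerance, and what replaces it for sample points with random spacing.

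## References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combinatorics, Probability and Computing*, 20:651–682.

Balabdaoui, F. and Pitman, J. (2011). The distribution of the maximal difference between a Brownian bridge and its concave majorant. *Bernoulli*, 17:466–483. arXiv:0910.0405.

Biane, P., Pitman, J., and Yor, M. (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bulletin of the American Mathematical Society*, 38:435–465.

Chen, Y. (2026a). Moment constants for Brownian affine approximation. arXiv:2609.08068.

Chen, Y. (2026b). Restart degeneration of the Swing filter and a simple repair. arXiv:2609.13861.

Chen, Y. and Zhang, Y. (2026). The anatomy of piecewise-linear learned indexes. arXiv:2611.32049.

Codsi, J., Ngueveu, S. U., and Gendron, B. (2025). LinA: a faster approach to piecewise linear approximations using corridors and its application to mixed-integer optimization. *Mathematical Programming Computation*, 17.

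Creutzig, J., Müller-Gronbach, T., and Ritter, K. (2007). Free-knot spline approximation of stochastic processes. *Journal of Complexity*, 23:867–889.

Ferragina, P., Lillo, F., and Vinciguerra, G. (2020). Why are learned indexes so effective? In *Proceedings of the 37th International Conference on Machine Learning*.

Ghosh, S. K. (1991). Computing the visibility polygon from a convex set and related problems. *Journal of Algorithms*, 12:75–95.

Hakimi, S. L. and Schmeichel, E. F. (1991). Fitting polygonal functions to a set of points in the plane. *CVGIP: Graphical Models and Image Processing*, 53:132–136.

Imai, H. and Iri, M. (1986). An optimal algorithm for approximating a piecewise linear function. *Journal of Information Processing*, 9:159–162.

Luo, G., Yi, K., Cheng, S.-W., Li, Z., Fan, W., He, C., and Mu, Y. (2015). Piecewise linear approximation of streaming time series data with max-error guarantees. In *31st IEEE International Conference on Data Engineering*.

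Ngueveu, S. U. (2018). Piecewise linear bounding of univariate nonlinear functions and resulting mixed integer linear programming-based solution methods. Preprint of May 30, 2018. Published in *European Journal of Operational Research*, 275:1058–1071 (2019).

O'Rourke, J. (1981). An on-line algorithm for fitting straight lines between data ranges. *Communications of the ACM*, 24:574–578.

Rebennack, S. and Kallrath, J. (2015). Continuous piecewise linear delta-approximations for univariate functions: Computing minimal breakpoint systems. *Journal of Optimization Theory and Applications*, 167:617–643.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339.

Suri, S. (1986). A linear time algorithm for minimum link paths inside a simple polygon. *Computer Vision, Graphics, and Image Processing*, 35:99–110.

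Tracy, C. A. and Widom, H. (1994). Fredholm determinants, differential equations and matrix models. *Communications in Mathematical Physics*, 163:33–72.
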